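# Optimal Computation and Communication for Decentralized Projection-free Minimization of Convex Sums of Non-convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex average of $N=mn$ possibly non-convex, $L$-average smooth functions. The functions are held by $m$ agents, and the feasible set is compact and convex with diameter $D$. Let $K=LD^2/\varepsilon\ge1$. We give a projection-free method that reaches expected error $\varepsilon$ with $\mathcal O(N+N^{3/4}\sqrt K)$ component gradients, $\mathcal O(K)$ linear minimizations and $\mathcal O(\Delta\sqrt K)$ communication rounds. It aggregates over a spanning tree of a network of diameter $\Delta$.

Our main result is that, in dimension polynomial in $N$ and $K$, no randomized algorithm improves on this gradient count. This holds even when projections are free and every component is a quadratic with Hessian norm at most $L$. The earlier lower bounds of this order that we know use components that are individually $\sqrt N$ times less smooth. For Hessians between $-\ell I$ and $LI$, with $0\le\ell\le L$, we prove the bound $\Omega(N+\sqrt{NK}+N^{3/4}(\ell/L)^{1/4}\sqrt K)$. For large $K$ and high dimension, the same construction shows that the round count is optimal on networks in which two constant fractions of the agents lie at distance $\Omega(\Delta)$.

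## 1 Introduction

Projection-free methods replace projections by calls to a linear minimization oracle (LMO). When the data are spread over a network, two more resources matter: calls to the incremental first-order oracle (IFO) and rounds of communication. We consider

$$\min_{x\in\mathcal X} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac1n\sum_{j=1}^n f_{i,j}(x),\tag{1}$$

where agent $i$ holds $f_{i,1},\dots,f_{i,n}$. Only the global function $f$ is assumed convex. Such sums arise, for example, in shift-and-invert methods for principal component analysis.

The method `DVRGTFW` (Anonymous) is analyzed under these assumptions, with a stated cost of $\tilde{\mathcal O}(n+\sqrt{n/m}\,K)$ IFO calls per agent. It builds on the centralized method of Beznosikov et al. (2024), who also allow non-convex components. They ask whether a Frank-Wolfe-type method can reach $\tilde{\mathcal O}(N+\sqrt{NK})$ IFO calls in total.

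This leaves two questions. What is the optimal cost of (1) in each resource? Can one algorithm attain all three optima at once? Table 1 summarizes our answers.

**Table 1:** Costs for problem (1) with convex $f$.

| Method | IFO per agent | LMO | Rounds |
|---|---|---|---|
| `DstoFW` (Jiang et al., 2022)⁽¹⁾ | $\mathcal O(n^{5/4}+\frac{n^{3/4}K}{1-\lambda_2})$ | $\mathcal O(\frac K{1-\lambda_2})$ | $\mathcal O(\frac K{1-\lambda_2})$ |
| `DVRGTFW`⁽¹⁾ | $\tilde{\mathcal O}(n+\sqrt{n/m}\,K)$ | $\tilde{\mathcal O}(\sqrt{mn}+K)$ | $\tilde{\mathcal O}(\frac{\sqrt{mn}+K}{\sqrt{1-\lambda_2}})$ |
| Algorithm 1⁽²⁾ | $\mathcal O(n+n^{3/4}m^{-1/4}\sqrt K)$ | $\mathcal O(K)$ | $\mathcal O(\Delta\sqrt K)$ |
| Lower bounds⁽³⁾ | $\Omega(n+n^{3/4}m^{-1/4}\sqrt K)$ | $\Omega(K)$ | $\Omega(\Delta\sqrt K)$ |

(1) As reported by Anonymous. These methods use a gossip matrix with second singular value $\lambda_2$.
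(2) Uses a spanning tree. For a symmetric gossip matrix, $\Delta=\mathcal O(\log m/\sqrt{1-\lambda_2})$ (Chung et al., 1994).
(3) In high dimension. The IFO bound is an average over agents. The LMO bound is classical and concerns outputs in the convex hull of the oracle answers. The round bound needs large $K$ and the networks of Theorem 3.

Our contributions are as follows.

- **A tight IFO lower bound under individual smoothness.** In polynomial dimension, every randomized algorithm needs $\Omega(N+N^{3/4}\sqrt K)$ calls, even for $L$-smooth quadratic components (Theorem 2). The best bound we know for individually smooth components is $\Omega(N+\sqrt{NK})$. Under the assumptions of Beznosikov et al., the answer to their question is therefore negative, with or without projections.
- **One algorithm for all three resources.** Algorithm 1 attains the three rates in Table 1 without logarithmic factors (Corollary 1). It evaluates gradients only at feasible points.
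- **A round lower bound for quadratics.** On the networks of Theorem 3, the bound holds for all randomized algorithms and messages of arbitrary content, in dimension polynomial in $K$ and the IFO budget.

## 2 Related Work

**Projection-free methods.** Wai et al. (2017) introduced decentralized Frank-Wolfe methods. Conditional gradient sliding (Lan & Zhou, 2016) separates the gradient count from the LMO count. Nguyen et al. (2024) use sliding on networks. Hazan & Luo (2016) and Wei et al. (2021) combine it with variance reduction for convex components.

**Sums of non-convex functions.** With proximal steps, the $N^{3/4}$ rate is attained by accelerating SVRG (Allen-Zhu & Yuan, 2016; Allen-Zhu, 2018). Liu & Low (2024) give decentralized proximal methods for the strongly convex case. Algorithm 1 is assembled from known ideas:

- contracting proximal steps (Doikov & Nesterov, 2020);
- acceleration in both loops (Murata & Suzuki, 2017; Lan & Ouyang, 2022);
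- the SVRG estimator (Johnson & Zhang, 2013);
- conditional gradient sliding.

Its contribution is to attain the three rates together.

**Lower bounds.** Woodworth & Srebro (2016) prove $\Omega(N+\sqrt{NK})$ for randomized algorithms, using non-quadratic convex components. Zhou & Gu (2019) and Han et al. (2024) obtain $N^{3/4}$ for span-restricted algorithms under average smoothness. Their components are individually only $\Theta(\sqrt NL)$-smooth. We also recall a 2026 preprint on "dense weak hiding", cited here from memory. It closes the analogous gap for non-convex objectives by spreading a weak signal over all components. Communication bounds of order $\sqrt K$ go back to Arjevani & Shamir (2015) and Scaman et al. (2017).

Adaptive conditioning of a single Wishart matrix was used for query lower bounds by Braverman et al. (2020). We use $N$ independent Wishart matrices. The operators $C_i$ in our proof imitate the creation operators of free probability (Voiculescu et al., 1992).

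## 3 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Pi_{\mathcal V}$ for the orthogonal projector onto a subspace $\mathcal V$. Set $\Gamma_k=k(k+1)/2$ and $f^*=\min_{\mathcal X}f$. Throughout, $N=mn$ and $K=LD^2/\varepsilon\ge1$. An IFO call returns the value and gradient of one component at one point.

**Assumption 1.** The function $f$ is convex on $\mathcal X$.

**Assumption 2.** The components are differentiable near $\mathcal X$. For every agent $i$ and all $x,y\in\mathcal X$,
$$\frac1n\sum_{j=1}^n\|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)\|^2\le L^2\|x-y\|^2 .$$

**Assumption 3.** The set $\mathcal X$ is convex and compact with diameter at most $D$, and a point $x_0\in\mathcal X$ is known.

**Assumption 4.** The network is undirected and connected, with diameter $\Delta$. In each round, agents exchange vectors with their neighbors. They share a random seed and know a rooted spanning tree of depth at most $\Delta$.

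By Jensen's inequality, Assumption 2 makes $f$ an $L$-smooth function on $\mathcal X$.

## 4 Method

The method has two accelerated loops. Each outer epoch computes one full gradient and then works on a contracted copy of $f$. Each inner step uses a mini-batch and solves a quadratic subproblem by Frank-Wolfe steps.

**Algorithm 1** Decentralized nested sliding Frank-Wolfe

**Input:** $x_0\in\mathcal X$ and integers $S,q\ge1$. Set $z_0=x_0$, $b=q^3$, $\kappa=8L/\Gamma_q$ and $\beta_k=8L+\kappa\Gamma_{k-1}$.

For $s=1,\dots,S$:

1. Define $\pi_s(w)=(\Gamma_{s-1}x_{s-1}+sw)/\Gamma_s$. Set $w_0=\bar w_0=z_{s-1}$ and compute $\mu=\nabla f(\pi_s(w_0))$.
2. For $k=1,\dots,q$:
   - Set $\underline w_k=(\Gamma_{k-1}\bar w_{k-1}+kw_{k-1})/\Gamma_k$.
   - Draw $\xi_1,\dots,\xi_b$ independently and uniformly from $[m]\times[n]$, and set
   $$v_k=\mu+\frac1b\sum_{l=1}^b\big[\nabla f_{\xi_l}(\pi_s(\underline w_k))-\nabla f_{\xi_l}(\pi_s(w_0))\big].$$
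   - Set $w_k=\mathbf{FW}(\varphi_k,w_{k-1},14Sq)$, where
   $$\varphi_k(w)=ks\langle v_k,w\rangle+\frac{k\kappa}2\|w-w_0\|^2+\frac{\beta_k}2\|w-w_{k-1}\|^2 .$$
   - Set $\bar w_k=(\Gamma_{k-1}\bar w_{k-1}+kw_k)/\Gamma_k$.
3. Set $x_s=\pi_s(\bar w_q)$ and $z_s=w_q$.

**Output:** $x_S$.

**Algorithm 2** $\mathbf{FW}(\varphi,y^0,p)$

For $r=0,\dots,p-1$, set $y^{r+1}=y^r+\frac2{r+2}(\mathrm{LMO}(\nabla\varphi(y^r))-y^r)$. Return the iterate with the smallest gap $\max_{u\in\mathcal X}\langle\nabla\varphi(y^r),y^r-u\rangle$. This takes $p+1$ LMO calls.

The root of the tree maintains the iterates and calls the LMO. To form $\mu$ or $v_k$, it sends the query point down the tree. Each agent evaluates the required components that it owns, and partial sums travel back up. One such aggregation takes at most $2\Delta$ rounds.

**Remark 1.** The term $\frac{k\kappa}2\|w-w_0\|^2$ pulls each inner iterate toward the snapshot. It absorbs the variance of the non-convex components with a batch of size $q^3$. An epoch with $q\approx N^{1/4}$ inner steps therefore costs $\mathcal O(N)$ IFO calls.

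## 5 Convergence Analysis

### 5.1 Upper bound

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 satisfies
$$\mathbb E[f(x_S)-f^*]\le\frac{64LD^2}{S^2q^2}.$$

The proof is in Appendix C.

**Corollary 1.** Take $q=\lfloor\min\{N^{1/4},\sqrt K\}\rfloor$ and $S=\lceil8\sqrt K/q\rceil$. Under Assumptions 1–4, Algorithm 1 reaches expected error at most $\varepsilon$ with

- $\mathcal O(N+N^{3/4}\sqrt K)$ IFO calls in total, of which each agent makes $\mathcal O(n+n^{3/4}m^{-1/4}\sqrt K)$ in expectation;
- $\mathcal O(K)$ LMO calls in total;
- $\mathcal O(\Delta\sqrt K)$ rounds of communication.

Since $2N^{3/4}\sqrt K\le N+\sqrt NK$, this IFO bound is never of larger order than that of `DVRGTFW`. For $K\ge\sqrt N$ it is smaller by a factor of order $\sqrt K/N^{1/4}$.

### 5.2 Lower bounds

In this subsection, $\mathcal X$ is the ball of diameter $D$ centered at the origin. A *randomized algorithm* is any measurable procedure that uses a random seed, makes adaptive IFO calls at arbitrary points of $\mathbb R^d$, and outputs a point of $\mathcal X$. It knows $\mathcal X$, so projections and LMO calls are free.

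**Theorem 2.** Let $N\ge1$ and $0\le\ell\le L$, and put $\Lambda=\max\{L/N,\sqrt{\ell L/N}\}$. There is a dimension $d=\mathcal O(N^4K^4)$ with the following property. For every randomized algorithm that makes at most
$$10^{-6}\,N\Big(1+\sqrt{\Lambda D^2/\varepsilon}\Big)$$
IFO calls, there are quadratics $\phi_1,\dots,\phi_N$ with $-\ell I\preceq\nabla^2\phi_i\preceq LI$ and convex average on which its expected error exceeds $\varepsilon$.

The proof is in Appendix D. These instances satisfy Assumptions 1–3 however the components are assigned to agents. Taking $\ell=L$ gives the following.

**Corollary 2.** The dimension-free randomized IFO complexity of (1) under Assumptions 1–3 is $\Theta(N+N^{3/4}\sqrt K)$. It is unchanged if all components are required to be $L$-smooth quadratics.

**Remark 2.** For general $\ell$, Theorem 2 has the order $N+\sqrt{NK}+N^{3/4}(\ell/L)^{1/4}\sqrt K$. Up to logarithms, this is the rate of accelerated proximal SVRG. For $\ell=0$, it shows that the Woodworth–Srebro rate is already necessary for convex quadratics.

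The proof builds orthonormal vectors $u_0,u_1,\dots$ along which the average Hessian is nearly tridiagonal. Each $u_{j+1}$ is an equal-weight sum of $N$ orthogonal pieces, one from each component. A query uncovers a piece only to the extent that it is correlated with $u_j$. After $t$ queries, the squared correlation with $u_j$ is at most $\binom tjN^{-j}$, so each link of the chain costs $\Omega(N)$ queries.

**Theorem 3.** Suppose the network contains two disjoint sets of $\lceil m/8\rceil$ agents at distance $\Delta_0$ from each other. Let $K\ge10^8$ and $t\ge1$. There is a dimension $d=\mathcal O(t^2K^4)$ with the following property. Every randomized decentralized algorithm with at most $t$ IFO calls and fewer than $10^{-3}\Delta_0\sqrt K$ rounds has expected error above $\varepsilon$ on some instance with convex $L$-smooth quadratic components. Messages may have arbitrary content.

The proof is in Appendix E. Paths, cycles and square grids have $\Delta_0=\Omega(\Delta)$.

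**Remark 3.** The LMO lower bound is due to Jaggi (2013) and Lan (2013). Let all components equal $\frac L2\|x\|^2$ on the simplex with $2(t+1)$ vertices and diameter $D$. A convex combination of the starting vertex and $t$ vertices returned by the LMO has error at least $LD^2/(8(t+1))$. Methods that output such combinations therefore need $\Omega(K)$ LMO calls in total.

## 6 Conclusion

For convex sums of non-convex smooth functions, the optimal dimension-free IFO cost is $\Theta(N+N^{3/4}\sqrt K)$, and quadratics already force it. One projection-free method attains this cost together with $\mathcal O(K)$ LMO calls and $\mathcal O(\Delta\sqrt K)$ rounds.

The results are theoretical and concern convex $f$ only. We do not analyze a gossip implementation. We also do not give a projection-free method that matches Theorem 2 when $\ell\ll L$.

## References

- Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.
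- Z. Allen-Zhu and Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. ICML, 2016.
- Anonymous. A computation and communication efficient projection-free algorithm for decentralized constrained optimization. Manuscript under review.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- A. Beznosikov, D. Dobre and G. Gidel. Sarah Frank-Wolfe: Methods for constrained optimization with best rates and practical features. ICML, 2024.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- F. Chung, V. Faber and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math., 1994.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.
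- N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. SIAM J. Optim., 2020.
- Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. JMLR, 2024.
- E. Hazan and H. Luo. Variance-reduced and projection-free stochastic optimization. ICML, 2016.
- M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. ICML, 2013.
- X. Jiang, X. Zeng, L. Xie, J. Sun and J. Chen. Distributed stochastic projection-free solver for constrained optimization. arXiv:2204.10605, 2022.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl., 2022.
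- G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. SIAM J. Optim., 2016.
- Z. Liu and B. K. H. Low. Decentralized sum-of-nonconvex optimization. AAAI, 2024.
- T. Murata and T. Suzuki. Doubly accelerated stochastic variance reduced dual averaging method for regularized empirical risk minimization. NeurIPS, 2017.
- Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
- H. H. Nguyen, Y. Li and T. Zhao. Stochastic constrained decentralized optimization for machine learning with fewer data oracles: A gradient sliding approach. arXiv:2404.02511, 2024.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- D. Voiculescu, K. Dykema and A. Nica. Free Random Variables. AMS, 1992.
- H.-T. Wai, J. Lafond, A. Scaglione and E. Moulines. Decentralized Frank–Wolfe algorithm for convex and nonconvex problems. IEEE Trans. Automat. Control, 2017.
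- X. Wei, B. Gu and H. Huang. An accelerated variance-reduced conditional gradient sliding algorithm for first-order and zeroth-order optimization. arXiv:2109.08858, 2021.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

## A Technical Lemmas

**Lemma 1** (Jaggi, 2013, Theorem 2). If $\varphi$ is convex and $\beta$-smooth on $\mathcal X$ and $p\ge2$, the output of Algorithm 2 has gap at most $27\beta D^2/(4(p+2))$.

**Lemma 2** (Davidson & Szarek, 2001, Theorem II.13). Let a matrix with side lengths $p\le p'$ have independent standard Gaussian entries, and let $\tau>0$. Each of the events $\sigma_{\max}>\sqrt{p'}+\sqrt p+\tau$ and $\sigma_{\min}<\sqrt{p'}-\sqrt p-\tau$ has probability at most $e^{-\tau^2/2}$.

For an orthogonal projector $\Pi$ on $\mathbb R^d$, let $\mathcal W(p,\Pi)$ be the law of $GG^\top$, where $G$ has $p$ independent $\mathcal N(0,\Pi/d)$ columns. The next lemma is one step of the classical Bartlett decomposition.

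**Lemma 3.** Let $A\sim\mathcal W(p,\Pi)$ with $p\ge1$, and let $y$ be a unit vector in the range of $\Pi$. Put $h=Ay/\sqrt{y^\top Ay}$ and $\Pi'=\Pi-yy^\top$. Then $h=\sigma y+z$ with $\sigma>0$, where
$$d\sigma^2\sim\chi^2_p,\qquad z\sim\mathcal N(0,\Pi'/d),\qquad A-hh^\top\sim\mathcal W(p-1,\Pi')$$
are independent.

*Proof.* Write $G=ya^\top+G'$ with $a=G^\top y$ and $G'=\Pi'G$. These two are independent, and $h=Ga/\|a\|$. Condition on $a$, and multiply $G$ on the right by an orthogonal matrix whose first column is $a/\|a\|$. This preserves $GG^\top$ and the law of $G'$. The first column of the product is $h=\|a\|y+G'a/\|a\|$. The other columns are independent $\mathcal N(0,\Pi'/d)$ vectors. ∎

The next lemma is a perturbed form of the tridiagonal example of Nesterov (2004).

**Lemma 4.** Let $J\ge1$, $R>0$ and $\rho=R/\sqrt{J+1}$. Let $u_0,\dots,u_{2J+1}$ be orthonormal, and put $u_{-1}=0$. Suppose $T\succeq0$ satisfies
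$$\|Tu_j-(2u_j-u_{j-1}-u_{j+1})\|\le\delta:=\frac1{32(J+1)^3}\qquad(0\le j\le2J).$$
Let $\Phi(x)=\frac12x^\top Tx-\rho\langle u_0,x\rangle$. If $\|x\|\le R$ and $|\langle u_J,x\rangle|\le\rho/16$, then
$$\Phi(x)-\min_{\|y\|\le R}\Phi(y)\ge\frac{R^2}{8(J+1)^2}.$$

*Proof.* For $p\le2J+1$, let $v_p=\rho\sum_{j=0}^{p-1}\frac{p-j}{p+1}u_j$. Then $\|v_p\|^2\le\rho^2(p+1)/3\le R^2$. The coefficients of $v_p$ are affine in $j$ and sum to $\rho p/2$. Hence
$$\nabla\Phi(v_p)=-\frac\rho{p+1}u_p+r_p,\qquad\|r_p\|\le\frac{\delta\rho p}2 .$$
The identity $\Phi(v)=\frac12\langle\nabla\Phi(v),v\rangle-\frac\rho2\langle u_0,v\rangle$ now gives
$$\Phi(v_p)=-\frac{\rho^2}2+\frac{\rho^2}{2(p+1)}+\frac12\langle r_p,v_p\rangle .$$
By convexity, $\Phi(x)\ge\Phi(v_J)+\langle\nabla\Phi(v_J),x-v_J\rangle$. Therefore
$$\Phi(x)-\Phi(v_{2J+1})\ge\frac{\rho^2}{4(J+1)}-\frac{\rho|\langle u_J,x\rangle|}{J+1}-\frac{3R}2\|r_J\|-\frac R2\|r_{2J+1}\|.$$
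The last two terms total at most $2(J+1)\delta\rho R\le\rho^2/(16(J+1))$. So the right side is at least $\rho^2/(8(J+1))$. ∎

## B Important Lemmas for the Algorithm and the Hard Instance

### B.1 One epoch of Algorithm 1

**Lemma 5.** Let $F(w)=\Gamma_sf(\pi_s(w))$ and $\eta=8LD^2/(Sq)$. Conditionally on the start of epoch $s$, every fixed $u\in\mathcal X$ satisfies
$$\Gamma_q\,\mathbb E[F(\bar w_q)-F(u)]\le8L\big(\|u-w_0\|^2-\mathbb E\|u-w_q\|^2\big)+q\eta .$$

*Proof.* All points used lie in $\mathcal X$. Since $s^2/\Gamma_s\le2$, the function $F$ is convex and $2L$-smooth on $\mathcal X$. The error $\delta_k=sv_k-\nabla F(\underline w_k)$ has conditional mean zero. By Assumption 2, its conditional second moment is at most $4L^2\|\underline w_k-w_0\|^2/b$.

Apply smoothness between $\underline w_k$ and $\bar w_k$, and convexity at $\bar w_{k-1}$ and $u$. This gives
$$\Gamma_kF(\bar w_k)-\Gamma_{k-1}F(\bar w_{k-1})-kF(u)\le k\langle sv_k-\delta_k,w_k-u\rangle+2L\|w_k-w_{k-1}\|^2.\tag2$$

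The Hessian of $\varphi_k$ is $\beta_{k+1}I$, with $\beta_{k+1}\le16L$. By Lemma 1, the gap at $w_k$ is at most $\eta$. Thus $\varphi_k(w_k)+\frac{\beta_{k+1}}2\|u-w_k\|^2\le\varphi_k(u)+\eta$, that is,
$$\begin{aligned}ks\langle v_k,w_k-u\rangle\le{}&\eta+\frac{k\kappa}2\big(\|u-w_0\|^2-\|w_k-w_0\|^2\big)\\&+\frac{\beta_k}2\big(\|u-w_{k-1}\|^2-\|w_k-w_{k-1}\|^2\big)-\frac{\beta_{k+1}}2\|u-w_k\|^2.\end{aligned}\tag3$$
Young's inequality gives
$$-k\langle\delta_k,w_k-u\rangle\le-k\langle\delta_k,w_{k-1}-u\rangle+\frac{k^2\|\delta_k\|^2}{8L}+2L\|w_k-w_{k-1}\|^2,\tag4$$
and the first term on the right has mean zero.

Insert (3) and (4) into (2). The terms in $\|w_k-w_{k-1}\|^2$ can be dropped because $\beta_k\ge8L$. Sum over $k$ and use $\beta_1+\kappa\Gamma_q=\beta_{q+1}=16L$. We obtain the claimed inequality with the extra term
$$\mathbb E\Big[\frac L{2b}\sum_{k=1}^qk^2\|\underline w_k-w_0\|^2-\frac\kappa2Z\Big],\qquad Z=\sum_{k=1}^qk\|w_k-w_0\|^2 .$$
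Now $\Gamma_k\underline w_k=\sum_{j<k}jw_j+kw_{k-1}$. Jensen's inequality gives $\|\underline w_k-w_0\|^2\le3Z/\Gamma_k$, so $k^2\|\underline w_k-w_0\|^2\le6Z$. The extra term is therefore at most $(3L/q^2-4L/\Gamma_q)\,\mathbb EZ\le0$. ∎

### B.2 The hard instance

Fix positive integers $N$, $a\le N$, $J$ and $P_0$. We consider algorithms that make at most $P_0-1$ IFO calls. Set
$$\nu=\frac1{\sqrt N},\quad\theta=\sqrt{\frac aN},\quad R=\frac D2,\quad\rho=\frac R{\sqrt{J+1}},\quad\alpha=\frac{L\theta\nu}6,$$
$$P=P_0+N(2J+1),\qquad\zeta=\frac1{224N(J+1)^3}.$$
Let $d$ be the least multiple of $N$ with $d\ge72P^2/\zeta^2$. Then $d_1=\theta^2d$ is an integer and $d_1\ge P$.

Fix a unit vector $u_0$. Draw $A_1,\dots,A_N$ independently from $\mathcal W(d_1,I)$, and define
$$B_i=A_i+\big(2\zeta-(\theta-\nu)^2\big)I+\nu^2u_0u_0^\top,\qquad\phi_i(x)=\frac L{12}x^\top B_ix-\alpha\rho\langle u_0,x\rangle.\tag5$$
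A bar denotes the average over $i$. Call the instance *admissible* if $\bar B\succeq0$ and $B_i\preceq6I$ for all $i$. We always have $B_i\succeq-(\theta-\nu)^2I$. On inadmissible inputs, we extend the algorithm in any way that respects its budget and outputs a point of $\mathcal X$.

**Probes.** We reveal the matrices through $P$ probes. Probe $r$ consists of an index $i_r$ and a unit vector $y_r$. Let $Y_i$ be the span of the vectors used so far with index $i$. We require $y_r$ to be orthogonal to the current $Y_{i_r}$. The probe returns
$$h_r=\frac{A'y_r}{\sqrt{y_r^\top A'y_r}},\qquad A'=A_{i_r}-\sum_{r'<r:\ i_{r'}=i_r}h_{r'}h_{r'}^\top .$$
The *record* consists of the seed and all probes and answers so far. Each probe may depend on the record. Put
$$\mathcal V_r=\operatorname{span}(u_0,y_1,h_1,\dots,y_{r-1},h_{r-1},y_r),$$
and let $g_r$ be the normalized component of $h_r$ orthogonal to $\mathcal V_r$. Then $u_0,g_1,\dots,g_P$ are orthonormal, and
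$$g_r\in\mathcal V_s\ \text{ for }r<s,\qquad g_r\perp\mathcal V_s\ \text{ for }r\ge s.\tag6$$

**Lemma 6.** The following hold for every probing strategy.

(a) Given the record, the residuals $A_i-\sum_{r:\,i_r=i}h_rh_r^\top$ are independent, with laws $\mathcal W(d_1-\dim Y_i,\,I-\Pi_{Y_i})$. In particular, $A_ix=\sum_{r:\,i_r=i}h_r\langle h_r,x\rangle$ for $x\in Y_i$.

(b) Given the record before probe $r$, the vector $g_r$ is uniform on the unit sphere of $\mathcal V_r^\perp$.

(c) With probability at least $7/8$, the errors $e_r=h_r-\theta y_r-g_r$ satisfy $\sum_r\|e_r\|^2\le\zeta^2$.

*Proof.* Part (a) follows from Lemma 3 by induction on the probes.

Condition on the record before probe $r$, and write $h_r=\sigma y_r+z$ as in Lemma 3. The space $\mathcal V_r$ contains $Y_{i_r}$ and $y_r$, and its dimension is at most $2P$. Hence $z^\perp=(I-\Pi_{\mathcal V_r})z$ has law $\mathcal N(0,(I-\Pi_{\mathcal V_r})/d)$, and $g_r=z^\perp/\|z^\perp\|$. This proves (b).

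For (c), use the orthogonal decomposition
$$e_r=(\sigma-\theta)y_r+\Pi_{\mathcal V_r}z+(\|z^\perp\|-1)g_r .$$
The mean and variance of a chi-squared variable give
$$\mathbb E(\sigma-\theta)^2\le\frac{\mathbb E(\sigma^2-\theta^2)^2}{\theta^2}\le\frac{2d_1+P^2}{d_1d}\le\frac{3P}d,\qquad\mathbb E\|\Pi_{\mathcal V_r}z\|^2\le\frac{2P}d,$$
$$\mathbb E(\|z^\perp\|-1)^2\le\mathbb E(\|z^\perp\|^2-1)^2\le\frac2d+\frac{4P^2}{d^2}\le\frac{4P}d .$$
Thus $\mathbb E\sum_r\|e_r\|^2\le9P^2/d\le\zeta^2/8$, and Markov's inequality applies. ∎

**The experiment.** To *request* $(i,x)$ is to probe index $i$ with the normalized component of $x$ orthogonal to $Y_i$. If that component is zero, we use a unit vector of $Y_i^\perp$ chosen by a fixed measurable rule that depends only on $Y_i$. After the request, $x\in Y_i$. By Lemma 6(a), the record then determines $\phi_i(x)$ and $\nabla\phi_i(x)$.

The experiment has two stages.

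1. Run the algorithm, answering each IFO call by one request, and pad to $P_0-1$ requests. Then request $(1,\hat x)$, where $\hat x$ is the output. This ensures $\hat x\in\mathcal V_{P_0}$.
2. For $j=0,\dots,2J$, request $(i,u_j)$ for every $i$, and then define
$$u_{j+1}=-\nu\sum_r\langle y_r,u_j\rangle g_r.\tag7$$

All later probe vectors are orthogonal to $u_j$, so the sum in (7) may be taken over all $P$ probes. By (6) and (7),
$$\|\Pi_{\mathcal V_s}u_{j+1}\|^2=\frac1N\sum_{r<s}\langle y_r,u_j\rangle^2.\tag8$$

**Lemma 7.** The vectors $u_0,\dots,u_{2J+1}$ are orthonormal. With probability at least $3/4$, the instance is admissible and the following implication holds:
$$\|\Pi_{\mathcal V_{P_0}}u_J\|^2\le\frac1{256(J+1)}\quad\Longrightarrow\quad\bar\phi(\hat x)-\min_{\mathcal X}\bar\phi\ge\frac{\alpha D^2}{128J^2}.\tag9$$

*Proof.* **Orthonormality.** At the end of the experiment, let $\Pi_i=\Pi_{Y_i}$ and $C_i=\sum_{r:\,i_r=i}g_ry_r^\top$. Then
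$$C_i^\top C_i=\Pi_i,\qquad C_i^\top C_k=0\ \ (i\ne k),\qquad C_i^\top u_0=0 .$$
For $j\le2J$, we have $\Pi_iu_j=u_j$ and $u_{j+1}=-\nu\sum_iC_iu_j$. Hence $\langle u_{j+1},u_{l+1}\rangle=\langle u_j,u_l\rangle$ and $\langle u_0,u_{l+1}\rangle=0$ for $j,l\le2J$. This proves orthonormality. With $u_{-1}=0$, we also obtain
$$C_i^\top u_j=-\nu u_{j-1},\qquad\frac1N\sum_iC_iu_j=-\nu u_{j+1}\qquad(0\le j\le2J).\tag{10}$$

**Admissibility.** Write $A_i=G_iG_i^\top$. Apply Lemma 2, with $\tau=\zeta\sqrt d$, to each $\sqrt d\,G_i$ and to the $d\times Nd_1$ matrix $\sqrt d\,[G_1,\dots,G_N]$. Outside an event of probability at most $(N+1)e^{-36P^2}\le1/8$,
$$\|A_i\|\le(2+\zeta)^2,\qquad\lambda_{\min}(\bar A)\ge\max\{\theta-\nu-\nu\zeta,0\}^2\ge(\theta-\nu)^2-2\zeta .$$
These bounds imply admissibility.

**Tridiagonal form.** Assume also the event in Lemma 6(c). Then
$$H_i:=\sum_{r:\,i_r=i}h_ry_r^\top=\theta\Pi_i+C_i+E_i,\qquad\|E_i\|\le\zeta,\qquad\|\theta\Pi_i+C_i\|\le2 .$$
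For $j\le2J$, Lemma 6(a) gives $A_iu_j=H_iH_i^\top u_j$. This vector is within $5\zeta$ of
$$\theta^2u_j+\theta C_i^\top u_j+\theta C_iu_j+C_iC_i^\top u_j .$$
By (10), the average of the last expression over $i$ is
$$\theta^2u_j-\theta\nu(u_{j-1}+u_{j+1})+\nu^2\mathbf 1_{\{j\ge1\}}u_j .$$
Adding the remaining terms of (5), we get
$$\|\bar Bu_j-\theta\nu(2u_j-u_{j-1}-u_{j+1})\|\le7\zeta .$$

Since $\theta\nu\ge1/N$, the matrix $T=\bar B/(\theta\nu)$ satisfies the hypotheses of Lemma 4, and $\bar\phi=\alpha\Phi$. Because $\hat x\in\mathcal V_{P_0}$ and $\|\hat x\|\le R$, the premise of (9) gives $|\langle u_J,\hat x\rangle|\le\rho/16$. Lemma 4 and $J+1\le2J$ give the conclusion. ∎

## C Proof of Theorem 1

Let $x^*$ minimize $f$ on $\mathcal X$. In epoch $s$ we have $F(\bar w_q)=\Gamma_sf(x_s)$. By convexity, $F(x^*)\le\Gamma_{s-1}f(x_{s-1})+sf^*$. With $\epsilon_s=\mathbb E[f(x_s)-f^*]$, Lemma 5 gives
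$$\Gamma_q(\Gamma_s\epsilon_s-\Gamma_{s-1}\epsilon_{s-1})\le8L\,\mathbb E\big[\|x^*-z_{s-1}\|^2-\|x^*-z_s\|^2\big]+q\eta .$$
Summing over $s$ yields $\Gamma_q\Gamma_S\epsilon_S\le8LD^2+Sq\eta=16LD^2$. Since $\Gamma_q\Gamma_S\ge q^2S^2/4$, the theorem follows. ∎

*Proof of Corollary 1.* The parameters satisfy
$$8\sqrt K\le Sq\le9\sqrt K,\qquad q^4\le N,\qquad S\le18\max\{1,\sqrt K/N^{1/4}\}.$$
By Theorem 1, the expected error is at most $\varepsilon$. The algorithm makes $S(N+2q^4)\le3NS$ IFO calls, and each agent's expected share is $1/m$. It makes $Sq(14Sq+1)$ LMO calls. It performs $S(q+1)$ aggregations and one final broadcast. ∎

## D Proof of Theorem 2

Let $J=\lfloor\frac1{40}\sqrt{\Lambda D^2/\varepsilon}\rfloor$.

**Case $J=0$.** The budget is below $N/4$. Take $d=1$. Let one uniformly random component be $\pm4N\varepsilon x/D$, with a uniformly random sign, and let the others be zero. With probability at least $3/4$, the algorithm never queries this component. Its output is then independent of the sign, and its conditional expected error is $2\varepsilon$. Some choice of component and sign therefore gives expected error above $\varepsilon$.

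**Case $J\ge1$.** Now $40\le\sqrt{\Lambda D^2/\varepsilon}\le80J$, so the number of calls is at most $t=\lfloor NJ/1500\rfloor$. Use the instance of Appendix B.2 with
$$P_0=t+1,\qquad a=\max\{1,\lfloor N\ell/L\rfloor\}.$$
If $a=1$, then $\theta=\nu$. Otherwise $\theta^2\le\ell/L$. In both cases $(\theta-\nu)^2\le\ell/L$, so admissible instances have the Hessian bounds stated in the theorem. Also $\alpha=L\sqrt a/(6N)\ge\Lambda/9$. Finally, $P\le5NJ$ and $J^2\le K$, so $d=\mathcal O(N^4K^4)$.

Put $c_j(s)=\|\Pi_{\mathcal V_s}u_j\|^2$. Since $y_r$ is a unit vector of $\mathcal V_r$, identity (8) gives
$$c_{j+1}(s)\le\frac1N\sum_{r=1}^{s-1}c_j(r),\qquad c_0(s)=1 .$$
Induction on $j$ yields $c_j(s)\le\binom{s-1}jN^{-j}$. In particular,
$$c_J(P_0)\le\binom tJN^{-J}\le\Big(\frac{et}{NJ}\Big)^J\le512^{-J}\le\frac1{256(J+1)} .$$

So the premise of (9) always holds. By Lemma 7, with probability at least $3/4$ over the instance and the seed, the instance is admissible and the error is at least $\Lambda D^2/(1152J^2)$. Hence some fixed admissible instance produces this error with probability at least $3/4$ over the seed. On that instance, the expected error is at least $\Lambda D^2/(1536J^2)>\varepsilon$. ∎

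## E Proof of Theorem 3

Let $J=\lfloor\sqrt K/100\rfloor\ge100$ and $Q=\lfloor J/4\rfloor\ge10^{-3}\sqrt K$. Use the construction of Appendix B.2 with two matrices, that is, with $2$ in place of $N$. Take $a=1$ and $P_0=2tQ+1$. Then $\theta=\nu$, $\alpha=L/12$ and $d=\mathcal O(t^2K^4)$. On admissible instances, $\phi_1$ and $\phi_2$ are convex and $L$-smooth.

Give every component in the first set of agents the function $\phi_1$, and every component in the second set the function $\phi_2$. All other components are zero. Then $f=c\,\bar\phi$ for a constant $c\ge1/4$.

**Blocks.** Divide the local computation phases into $Q$ blocks of $\Delta_0$ consecutive phases. An answer received by one set cannot influence the other set within the same block. We may therefore order the probes of each block with those of index 1 first. We pad each index to exactly $t$ probes per block.

Let $\gamma^2$ be the sum of $\langle y_r,g_{r'}\rangle^2$ over pairs of probes in the same block with different indices. By (6), a term can be nonzero only if $r'<r$, which means $i_{r'}=1$ and $i_r=2$.

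Condition on the record at the start of the block. Then $g_{r'}$ depends only on the first residual matrix, and $y_r$ depends only on the second. These matrices are independent by Lemma 6(a). Lemma 6(b) now gives $\mathbb E\langle y_r,g_{r'}\rangle^2\le1/(d-2P)$. Thus $\mathbb E\gamma^2\le2P^2/d\le\zeta^2/36$, and $\gamma\le\zeta$ with probability at least $35/36$. We work on this event.

**Progress per block.** Let $Y_i^\tau$ be the space $Y_i$ after block $\tau$. Put $\omega_j(\tau)=\max_i\|\Pi_{Y_i^\tau}u_j\|^2$, so that $\omega_j(0)=0$. Fix $i$ and $\tau\ge1$, and split the sum (7) into three parts.

- Take the probes of index $i$ through block $\tau$, together with those of the other index through block $\tau-1$. Their contribution has squared norm at most $\frac12(\omega_j(\tau)+\omega_j(\tau-1))$.
- Take the probes of the other index in block $\tau$. By Cauchy–Schwarz, their contribution has a projection onto $Y_i^\tau$ of norm at most $\gamma$.
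- The contribution of all later probes is orthogonal to $Y_i^\tau$, by (6).

It follows that
$$\omega_{j+1}(\tau)\le\tfrac12\big(\omega_j(\tau)+\omega_j(\tau-1)\big)+3\zeta .$$
Induction on $j$ gives $\omega_j(\tau)\le2^\tau(3/4)^j+3j\zeta$. By (8),
$$\|\Pi_{\mathcal V_{P_0}}u_J\|^2\le\omega_{J-1}(Q)\le\tfrac43\big(\tfrac34\cdot2^{1/4}\big)^J+3J\zeta .$$
For $J\ge100$, each of the last two terms is at most $1/(512(J+1))$, so the premise of (9) holds.

With probability at least $\frac34-\frac1{36}>\frac23$, the instance is therefore admissible and $f(\hat x)-f^*\ge LD^2/(6144J^2)$. As in Appendix D, some fixed admissible instance has expected error at least $LD^2/(9216J^2)>\varepsilon$. ∎
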